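# Exact Softmax Sampling with Sparse Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** One class drawn from a model's own softmax distribution gives an unbiased gradient of the softmax loss. Kernel-based samplers approximate this draw in time logarithmic in the number $n$ of classes, but their cost is exponential in the inverse temperature $\tau$. The guarantee for Random Fourier Features needs more than $e^{4\tau}$ features.

For normalized embeddings in $\mathbb R^d$, we construct sparse random features with which drawing a class and changing a class embedding each take $e^{(3-2\sqrt2+o(1))\tau}\,\mathrm{poly}(d,\log n)$ expected amortized arithmetic operations. Here $3-2\sqrt2<0.172$. With high probability over the features, every draw is exact, over any number of adaptive training steps.

We also determine the whole trade-off between the sampling and update exponents for *list samplers* that handle up to $n$ classes. This model contains our method and kernel-based sampling with nonnegative features. The matching lower bound is unconditional within the model, and allows features learned from the embeddings, subject to a bound on their description length. The exponents are asymptotic in $\tau$.

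## 1 Introduction

A softmax layer compares an input embedding $h\in\mathbb R^d$ with class embeddings $c_1,\dots,c_n\in\mathbb R^d$. Throughout, all embeddings have unit norm. The logits, the softmax distribution and the partition function are

$$o_j=\tau h^Tc_j,\qquad p_j=e^{o_j}/Z,\qquad Z=\sum_j e^{o_j}.$$

If $t$ is the true class, the loss is $\mathcal L=-o_t+\log Z$, and

$$\nabla\mathcal L=-\nabla o_t+\mathbb E_{j\sim p}[\nabla o_j].\tag{1}$$

A draw from $p$ can therefore replace the sum over all classes. However, $p$ depends on the input, and each training step moves some class embeddings. A useful sampler must support both a *draw* for a new input and an *update* of a class. We ask how cheap the two can be together.

### 1.1 Sampled softmax

Sampled softmax draws classes from a tractable proposal and reweights them [2]. Its gradient is biased unless the proposal is the softmax itself [3]. Blanc and Rendle [3] showed that a proposal of the form $q_j\propto\phi(h)^T\psi(c_j)$, with $D$ features, supports draws and updates in time $O(D\log n)$.

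Rawat, Chen, Yu, Suresh and Kumar [1] related the bias to the multiplicative error of the proposal, and used Random Fourier Features to make that error small. At the model's own temperature, their guarantee requires $D\gtrsim de^{4\tau}$. They accordingly recommend sampling at a smaller inverse temperature and accepting some bias. Positive random features [4] also have worst-case relative variance exponential in $\tau$.

Other methods reduce softmax sampling or attention to inner product search [5, 6], or use trees whose cost depends on the geometry of the classes [7].

Hashing gives worst-case bounds for the related task of *estimating* $Z$. Multi-resolution hashing takes about $e^{\tau}$ time per query [8]. Charikar, Kapralov, Nouri and Siminelakis [9] estimate a Gaussian kernel density $\mu$ in time about $\mu^{-0.173}$, using a static data-dependent structure. Their data-independent structure has exponent $1/4$ and has been made dynamic [10]. Applied directly to the softmax, where $\mu\ge e^{-2\tau}$, these give $e^{0.346\tau}$ without updates and $e^{\tau/2}$ with updates. The recentering used below would roughly halve both exponents. Asymmetric hashing has also been used to trade space for query time in static density estimation [22]. These estimation results do not provide exact draws or matching lower bounds.

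### 1.2 Our contributions

Call a pair $a,b\ge0$ **admissible** for $(n,\tau)$ if

$$\sqrt a+\sigma\sqrt b\ \ge\ \sqrt{\sigma(1-\sigma^2)}\qquad\text{for all }0\le\sigma\le\min\Big\{1,\frac{\log n}{\tau}\Big\}.\tag{2}$$

**Theory.** If (2) fails, a list sampler with draw cost $e^{a\tau}$ and $e^{b\tau}$ stored entries per class misses almost all of the softmax mass on some instance with at most $n$ classes (Section 2). For a single $\sigma$, condition (2) is a rescaling of the near neighbor trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [11]. Their list-of-points lower bound concerns data-independent lists. The data-dependent bound of [14] concerns hashing at the balanced point. Ours covers the whole curve and allows learned features of bounded description length. It also allows either adaptive reading or arbitrary placement of classes in lists.

**Algorithm.** Every admissible pair is attained, up to a factor $e^{o(\tau)}\mathrm{poly}(d,\log n)$, by a fully dynamic sampler (Section 3). Times are expected, and amortized for updates. Outside a failure event decided at initialization, all its draws are exact. Table 1 shows three points on the curve.

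| Regime | Draw | Update, and memory per class |
|---|---|---|
| Cheap updates | $e^{2\tau/(3\sqrt3)}\approx e^{0.385\tau}$ | $1$ |
| Balanced | $e^{(3-2\sqrt2)\tau}\approx e^{0.172\tau}$ | $e^{(3-2\sqrt2)\tau}$ |
| Cheap draws, any fixed $b>0$ | at most $e^{\tau/(16b)}$ | $e^{b\tau}$ |

*Table 1: Costs valid for every $n$, omitting factors $e^{o(\tau)}\mathrm{poly}(d,\log n)$.*

The construction uses several known ideas. Asymmetric spherical filters and their products come from [11, 12, 13]. Exact sampling from upper bounds by an exponential race comes from [15]; see also [5, 16]. Recentering keys is used for attention in [18]. The principle that answers independent of a structure's randomness protect it from adaptive inputs appears in [17].

## 2 Cost of sampling from lists

A **list sampler** stores the classes in ordered lists. A *read* names a list and returns its next class, with that class's embedding, or reports that the list is exhausted. This is sorted access in the sense of [21]. Only reads are charged, and the sampler may output only a class that it has read.

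The sampler may use shared randomness and $\ell$ bits of *advice*. The advice is an arbitrary function of all class embeddings and the preprocessing randomness, such as a learned codebook. We consider two types of $(A,B)$-sampler.

- **Adaptive.** Each class chooses at most $B$ lists and a priority in each, using its own embedding, private coins and the advice. Lists are sorted by priority, and a read also reveals the priority. The sampler makes at most $A$ reads. Each may depend on the input, the advice, fresh coins and all earlier answers.
- **Freely indexed.** The lists are an arbitrary function of all embeddings, with total length at most $B$ times the number of classes. The input and the advice determine how many reads to make from each list, at most $A$ in total.

Kernel-based sampling with nonnegative features is of the first type. Give class $j$ priority $E_{kj}/\psi_k(c_j)$ in list $k$ whenever $\psi_k(c_j)>0$, where the $E_{kj}$ are independent unit exponentials. Merge the lists in order of priority divided by $\phi_k(h)$. This samples pairs $(k,j)$ without replacement, with weights $\phi_k(h)\psi_k(c_j)$. Hence $m$ independent draws from $q$ can be coupled to lie among the first $m$ pairs, and we may take

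$$A=m+\max_h\|\phi(h)\|_0,\qquad B=\max_c\|\psi(c)\|_0 .$$

The hard instance is random. Given $\sigma\in(0,1)$, let $N=\lfloor e^{\sigma\tau}/\tau\rfloor$ and $d=\lceil\tau^3\rceil$. Draw $c_1,\dots,c_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Choose $J\in[N]$ uniformly, and obtain $h$ by flipping each sign of $c_J$ independently with probability $(1-\sigma)/2$.

**Theorem 1.** *Fix $a,b\ge0$ and $\sigma\in(0,1)$ with $\sqrt a+\sigma\sqrt b<\sqrt{\sigma(1-\sigma^2)}$. Put $A=e^{a\tau}$ and $B=e^{b\tau}$. On the instance above, $p_J\to1$ in probability as $\tau\to\infty$. Nevertheless, class $J$ is read with probability $o(1)$ by*

1. *every adaptive $(A,B)$-sampler with $\ell\le N/(\tau A)$ bits of advice;*
2. *every freely indexed $(A,B)$-sampler with $\ell\le N/\tau$ bits of advice.*

The proof is in Appendix A. Such a sampler has expected total variation distance $1-o(1)$ from the softmax. If it supplies the negatives for sampled softmax and $t\ne J$, the expected derivative with respect to $o_J$ is $o(1)$, while the true derivative tends to $1$.

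For $a=b<3-2\sqrt2$, the theorem applies with $\sigma=\sqrt2-1$. Even in the adaptive case, the advice may then have $e^{0.24\tau}$ bits. This is more than a sampler running in time $e^{a\tau}$ could scan.

The hard instance has one relevant class among unrelated ones. A general instance may spread its mass over many scales of similarity, and may change in response to earlier draws. We show next that neither complication increases the exponents.

## 3 Random Cap Softmax (RC-softmax)

### 3.1 Kernel-based sampling with dense features

Dense features cannot reach (2) at the balanced point, even if they are signed and learned. Take $N\le e^\tau$ unit vectors with pairwise inner products at most $1/\tau$, and use them as both inputs and classes. Input $i$ gives class $i$ probability at least $1/(1+e)$.

With $D$ features, the proposals form a stochastic matrix of rank at most $D$. Its eigenvalues have modulus at most one, so its trace is at most $D$. For some $i$, therefore, $m$ draws contain class $i$ with probability at most $mD/N$. Finding that class with constant probability requires $mD=\Omega(N)$.

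We instead use a very large feature space in which each embedding has few nonzero coordinates. The resulting kernel always dominates $e^{o_j}$, and its excess is controlled on average. The first property gives exactness and the second gives speed.

### 3.2 RC-softmax

Fix an admissible pair $(a,b)$ and a failure probability $\delta$.

**Groups.** We maintain $O(\tau\log n)$ centers $\mu_1,\mu_2,\dots$. Put $\varrho=\sqrt{1+1/\tau}$. A class belongs to the group $G_i$ of the first center within distance $\varrho$ of it. Lemma 3 maintains the centers so that every class has a group and

$$|G_i|\,e^{\tau h^T\mu_i}\le eZ\qquad\text{for all }h\text{ and }i.\tag{3}$$

For $j\in G_i$, extend $(c_j-\mu_i)/\varrho$ by one coordinate to a unit vector $v_j\in\mathbb R^{d+1}$. Extend $h$ by a zero. With $\bar\tau=\varrho\tau\le\tau+\frac12$ and $r_j=h^Tv_j$, we have

$$o_j=\tau h^T\mu_i+\bar\tau r_j.$$

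**Features.** Let $\eta=1/\lceil\tau^{1/3}\rceil$, $R=\lceil\tau^{2/3}\rceil$ and $\kappa=\bar\tau/R$. For each *level* $s\in\{0,\eta,\dots,1-\eta\}$, define

$$x_s=\sqrt{2\kappa}\,\frac{\sqrt b+s\sqrt a}{\sqrt{1-s^2}},\qquad y_s=\sqrt{2\kappa}\,\frac{\sqrt a+s\sqrt b}{\sqrt{1-s^2}},\qquad I_s=\frac{x_s^2}{2}+\kappa a .$$

Let $C$ be a sufficiently large constant. Each level has $Q=\lceil C(d\log(d\tau)+\log(1/\delta))\rceil$ independent tables. A table has $R$ blocks, and each block holds $M_s=\lceil C\tau^3e^{I_s}\rceil$ independent standard Gaussian vectors in $\mathbb R^{d+1}$.

A *feature* is a choice $(w_1,\dots,w_R)$ of one vector from each block of a table. An input $h$ has this feature if $w_l^Th\ge x_s$ for every $l$. A class $j$ has it if $w_l^Tv_j\ge y_s$ for every $l$. The features of a vector within a table form a Cartesian product, so they can be enumerated after scanning the blocks.

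For each group, we store the nonempty lists of classes having each feature, and a *base list* of all its classes. We call the Gaussian vectors **good** if, at every level $s$, every pair of unit vectors $h,v$ with $h^Tv\ge s$ shares a feature.

**Drawing a class.** The *active* lists for $h$ are the base lists and the lists of its features. In group $G_i$, give them the weights

$$\phi=\begin{cases}e^{\tau h^T\mu_i}&\text{for the base list},\\ e^{\tau h^T\mu_i+\bar\tau(s+\eta)}&\text{for a list of level }s.\end{cases}\tag{4}$$

An *entry* is an occurrence of a class in an active list, and it inherits that list's weight. Each class has one *designated* entry. If $r_j<0$, it is the entry in the base list. Otherwise it is the entry for the lexicographically first shared feature at the largest level $s\le r_j$. When the Gaussians are good, this entry exists and has weight at least $e^{o_j}$.

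Give each entry $\xi$ a fresh unit exponential $E_\xi$. Its *alarm time* is $E_\xi/\phi_\xi$. Its *finishing time* is $E_\xi/e^{o_j}$ if it is the designated entry of class $j$, and is infinite otherwise.

Open the entries in order of alarm time. Stop when the next alarm exceeds the least finishing time found, or when no entries remain. Return that finishing time $T$ and its class.

### 3.3 Analysis and discussion

We count real arithmetic operations, elementary functions and standard random variates at unit cost. The symbol $\Gamma$ denotes any factor of the form

$$e^{O(\tau^{2/3}\log\tau)}\,\mathrm{poly}\big(d,\log n,\log(1/\delta)\big),$$

with constants depending only on an upper bound for $a$ and $b$.

**Theorem 2.** *Let $n,\tau\ge2$ and $0<\delta\le\frac12$, and let $(a,b)$ be admissible for $(n,\tau)$. The Gaussian vectors are generated in time $\Gamma$ and are good with probability at least $1-\delta$. Condition on this event.*

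*Start with no classes, and consider any sequence of insertions, deletions and draws with at most $n$ classes present at a time. Each operation may depend on all earlier outputs. Then:*

1. *Given the past, a draw returns a class with distribution exactly $p$, and an independent exponential variable $T$ of rate $Z$.*
2. *A draw takes expected time $\Gamma e^{a\tau}$.*
3. *The first $u$ insertions and deletions take total expected time $u\Gamma e^{b\tau}$. The expected memory is $n\Gamma e^{b\tau}$.*

The proof is in Appendix B. Its main calculation explains why the random instance is the worst one. At level $s$, a class with similarity $r\in[0,s]$ interferes, at the level of exponents, exactly as an unrelated class would at level

$$\sigma=\frac{s-r}{1-rs}\ \ge\ s-r.$$

Thus (2) controls all nonnegative similarities at once. Inequality (3) lets us replace negative similarities by zero at the price of a constant factor.

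**Remark 1.** Draws remain sublinear in $n$ when $e^{\tau}$ is much larger than $n$. Let $\tau=K\log n$ for a constant $K$, and let $d=n^{o(1)}$. If $K\ge1+\sqrt2$, draws and updates both cost $n^{(K-1)/(K+1)+o(1)}$. If $K\ge\sqrt3$, updates of cost $n^{o(1)}$ permit draws of cost $n^{1-1/K^2+o(1)}$.

**Corollary 1.** *Consider a model with any differentiable input encoder and separately parameterized class embeddings, all normalized. Run stochastic gradient descent with*

$$\hat g=-\nabla o_t+\frac1m\sum_{i=1}^m\nabla o_{j_i},$$

*where $j_1,\dots,j_m$ are drawn by RC-softmax. On an event of probability at least $1-\delta$ fixed at initialization, $\hat g$ is conditionally unbiased for $\nabla\mathcal L$ at every step, for every $m\ge1$. On that event, initialization and $u$ steps cost the sampler $(n+um)\,\Gamma e^{(3-2\sqrt2)\tau}$ in expectation. Each draw also gives an unbiased estimate of $\mathcal L$ with variance $\pi^2/6$.*

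The proof is in Appendix C.

**Remark 2.** RC-softmax is an adaptive list sampler, with the variables $E_\xi$ as priorities and the centers as advice. On the instance of Theorem 1, the centers take $\mathrm{poly}(\tau)$ bits. Truncating its costs at $\tau$ times their expected bounds loses only $o(1)$ probability there. The two theorems therefore match within one model.

The results have three limitations.

- The lower bound does not cover sparse signed features, graph search or general data structures.
- The hard instance may have fewer than $n$ classes. Optimality is for samplers that must handle every size up to $n$.
- The factor $\Gamma$ is not small at the values $\tau\le30$ discussed in [1]. We report no experiments and claim no practical speedup.

## References

[1] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, S. Kumar. Sampled softmax with random Fourier features. arXiv:1907.10747.

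[2] Y. Bengio, J.-S. Senécal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. *IEEE Trans. Neural Networks*, 2008.

[3] G. Blanc, S. Rendle. Adaptive sampled softmax with kernel based sampling. ICML 2018.

[4] K. Choromanski et al. Rethinking attention with Performers. ICLR 2021.

[5] S. Mussmann, D. Levy, S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. UAI 2017.

[6] S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135.

[7] N. Monath, M. Zaheer, K. Allen, A. McCallum. Improving dual-encoder training through dynamic indexes for negative mining. arXiv:2303.15311.

[8] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. arXiv:1807.07635.

[9] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.

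[10] J. Liang, Z. Song, Z. Xu, J. Yin, D. Zhuo. Dynamic maintenance of kernel density estimation data structure: from practice to theory. arXiv:2208.03915.

[11] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.

[12] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

[13] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.

[14] A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.

[15] C. Maddison, D. Tarlow, T. Minka. A\* sampling. NeurIPS 2014.

[16] The round complexity of exact sampling with interval weights. arXiv:2612.22215.

[17] A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272.

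[18] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[19] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *JCSS*, 2003.

[22] Faster kernel density estimation via hashing based time–space tradeoffs. Preprint, 2025 (cited from memory).

## Appendix A. Proof of Theorem 1

The logit $o_J$ has mean $\sigma\tau$ and variance at most $\tau^2/d\le1/\tau$. For $j\ne J$, we have $\mathbb Ee^{o_j}\le e^{\tau^2/(2d)}\le2$. The other classes thus have total expected weight at most $2e^{\sigma\tau}/\tau$, and $p_J\to1$ in probability.

Observe that

$$\inf_{\theta>0}\,(a+\sigma\theta b)(1+\sigma/\theta)=(\sqrt a+\sigma\sqrt b)^2.$$

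Fix $\theta$ for which the product is less than $\sigma(1-\sigma^2)$, and set

$$\alpha=\frac1{1+\sigma\theta},\qquad\beta=\frac1{1+\sigma/\theta},\qquad\lambda=\alpha+\beta-1.$$

Then $(1-\alpha)(1-\beta)=\sigma^2\alpha\beta$, so $\lambda=\alpha\beta(1-\sigma^2)>0$. Multiplying the inequality for $\theta$ by $\alpha\beta$ gives $\alpha a+(1-\alpha)b<\lambda\sigma$. Therefore

$$\rho:=\tau^3A^\alpha B^{1-\alpha}N^{-\lambda}\longrightarrow0.\tag{5}$$

All bounds below are uniform in the shared randomness, which we now fix.

**Freely indexed samplers.** For each advice string, let $f_k(h)$ be the number of reads from list $k$. Let $\Xi$ be the corresponding function from Lemma 1 below. Call a class *exceptional* if $\Xi(c_j)>\tau A$.

For a fixed string, each class is exceptional independently, with probability at most $1/\tau$. By the Chernoff bound, more than $6N/\tau$ classes are exceptional with probability at most $2^{-6N/\tau}$. Hence, with probability $1-o(1)$, this happens for none of the $2^\ell$ strings.

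Now use the actual advice. Let $\nu$ put mass $1/N$ on each unexceptional class. Let $g_k(j)$ be the reciprocal of the first position of $j$ in list $k$, or zero if $j$ is absent. Class $j$ is read exactly when $f_k(h)g_k(j)\ge1$ for some $k$. Moreover,

$$\int g_k\,d\nu\le\frac{1+\log N}N\le\frac\tau N,\qquad\sum_k\nu(g_k>0)\le B,\qquad\int\Xi\,d\nu\le\tau A.$$

By Lemma 1, class $J$ is read with probability at most $\rho+6/\tau+o(1)$.

**Adaptive samplers.** We remove the advice by taking a high moment, a standard device for which see [19]. The *record* of a class consists of its embedding and private coins. For a fixed advice string, let $S$ be the probability of reading $J$, conditional on all records. Put

$$u=\Big\lfloor\frac{N}{\sqrt\tau\,A}\Big\rfloor.$$

Since $a<\sigma$, we have $u\to\infty$, and $\ell\le u$ for large $\tau$. Lemma 2 gives $\mathbb ES^u\le\varepsilon^u+e^{-N/10}$, with $\varepsilon=o(1)$ uniformly over strings. Consequently

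$$\mathbb E\max_{\text{advice}}S\le\Big(2^\ell\big(\varepsilon^u+e^{-N/10}\big)\Big)^{1/u}\le2\varepsilon+2e^{-\sqrt\tau/10}=o(1).\qquad\blacksquare$$

**Lemma 1.** *Let $f_k$ be nonnegative integer-valued functions on the cube with $\sum_kf_k\le A$. There is a function $\Xi\ge0$ on the cube, determined by the $f_k$ and with mean at most $A$, that has the following property.*

*Let $\nu$ be a finite measure on objects $z$ with embeddings $c(z)$. Let $g_k\ge0$ satisfy $\int g_k\,d\nu\le\gamma$ for every $k$, and $\sum_k\nu(g_k>0)\le B$. If $h$ is a $\sigma$-correlated copy of $c(z)$, then*

$$\int\Pr_h\big[\exists k:\ f_k(h)g_k(z)\ge1\big]\,d\nu\ \le\ (\gamma A)^\lambda\Big(\int\Xi(c(z))\,d\nu\Big)^{1-\beta}B^{1-\alpha}.$$

*Proof.* Put $m_k=\mathbb Ef_k$ under the uniform measure, and discard indices with $m_k=0$. Let $\mathsf T_\sigma$ be the noise operator. Since $f_k$ is integer-valued and $0<\lambda\le\alpha$, Fact 1 gives

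$$\|\mathsf T_\sigma(f_k^\lambda)\|_{1/(1-\beta)}\le\big(\mathbb Ef_k^{\lambda/\alpha}\big)^\alpha\le m_k^\alpha.$$

Thus $X_k=\big(\mathsf T_\sigma(f_k^\lambda)/m_k^\alpha\big)^{1/(1-\beta)}$ has mean at most one. Define $\Xi=\sum_km_kX_k$.

By a union bound and Markov's inequality, the quantity to be bounded is at most

$$\sum_k\int g_k^\lambda\,\mathsf T_\sigma(f_k^\lambda)\,d\nu=\sum_k\int(m_kg_k)^\lambda\,(m_kX_k)^{1-\beta}\,\mathbf 1[g_k>0]\,d\nu.$$

The equality uses $\lambda+1-\beta=\alpha$. Apply Hölder's inequality to the sum and integral together, with weights $\lambda$, $1-\beta$ and $1-\alpha$. These weights sum to one. $\blacksquare$

**Lemma 2.** *For a fixed advice string and large $\tau$, we have $\mathbb ES^u\le\varepsilon^u+e^{-N/10}$, where $\varepsilon=2\rho+2/\sqrt\tau+o(1)$.*

*Proof.* The records are independent, with a common law $P$. For each list, order all possible records by priority, placing nonmembers last. Break ties by a uniform variable included in the private coins. Each order then has no atoms.

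Run $u$ challenges $(J,h)$ on the same records, independently given those records. Then $\mathbb ES^u$ is the probability that every challenge reads its own $J$. *Expose* the record of $J$ at the start of its challenge, and expose every record that is read. At most $u(A+1)\le2N/\sqrt\tau$ records are ever exposed. The number $N'$ of unexposed records is therefore always at least $N/2$.

*The unexposed records.* Given the history, they are independent with law $P(\cdot\mid\Omega)$. Here $\Omega$ is the set of records lying beyond the furthest point reached in every list. To see this by induction, note that a read reveals the returned record, if any. About each remaining unexposed record, it reveals only that the record lies beyond the new point.

In one read, the fraction of $P(\Omega)$ removed is at most the conditional mass preceding the first unexposed record. That mass is distributed as the minimum of $N'$ uniform variables. So $-\log P(\Omega)$ grows by at most $E/N'\le2E/N$, where $E$ is conditionally a unit exponential. There are at most $uA\le N/\sqrt\tau$ reads, and $\mathbb Ee^{E/2}=2$. Hence

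$$\Pr\big[P(\Omega)\text{ ever falls below }\tfrac12\big]\le2^{N/\sqrt\tau}\,2^{-N/4}\le e^{-N/10}.\tag{6}$$

*One challenge.* Condition on a history of completed challenges with $P(\Omega)\ge\frac12$. The next $J$ is already exposed with probability at most $2/\sqrt\tau$. Otherwise, condition on $J$, all other records and the sampler's fresh coins.

Let $f_k(h)$ count the reads from list $k$ when the sampler runs on $h$ with class $J$ removed, stopping it after $A$ reads. For a record $z\in\Omega$ that joins list $k$, put

$$g_k(z)=\frac1{1+\#\{\text{other unexposed records preceding }z\text{ in list }k\}}.$$

Put $g_k(z)=0$ for all other records. The runs with and without $J$ agree until $J$ is first read. If this happens in list $k$, then $f_k(h)g_k(z_J)\ge1$.

We next bound $\int g_k\,dP$. It is at most $1/N$ for a list joined with probability at most $1/N$, and there are at most $NB$ other lists. In each of those, the other unexposed records divide $P(\cdot\mid\Omega)$ into $N'$ uniform spacings. The probability that any of these spacings, in any such list, exceeds $\tau^2/N$ is at most $N^2Be^{-\tau^2/3}=o(1)$. Outside this event,

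$$\int g_k\,dP\le\frac{\tau^2}N\sum_{i\le N}\frac1i\le\frac{\tau^3}N\qquad\text{for every }k.$$

Apply Lemma 1 with $\nu=P$. The law of $z_J$ is at most $2P$, so the challenge then succeeds with probability at most $2\rho$.

Thus each challenge begun with $P(\Omega)\ge\frac12$ succeeds with conditional probability at most $\varepsilon$. Together with (6), this proves the lemma. $\blacksquare$

## Appendix B. Proof of Theorem 2

Lemma 4 below gives the probability that the Gaussians are good, and shows that there are at most $\Gamma$ of them. Fix good Gaussians.

**Exactness.** Every entry's alarm time is at most its finishing time. The procedure therefore finds the least finishing time among all entries. The finite finishing times are independent exponentials, one per class, with rates $e^{o_j}$. Their minimum $T$ has rate $Z$, and the minimizing class is independent of $T$ with law $p$. This proves part 1.

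**Work in one draw.** An entry $\xi$ is opened exactly when its alarm precedes every other entry's finishing time. Let $\omega_\xi=e^{o_j}$ if $\xi$ is designated for class $j$, and let $\omega_\xi=0$ otherwise. Since $\omega_\xi\le\phi_\xi$,

$$\Pr[\xi\text{ is opened}]=\frac{\phi_\xi}{\phi_\xi+Z-\omega_\xi}\le\min\Big\{1,\frac{\phi_\xi}Z\Big\}.$$

The alarms are generated lazily. A list of weight $\phi$ with $k$ unopened entries has its next alarm after an exponential time of rate $k\phi$, at a uniformly random unopened entry. We keep the next alarm of each list in a heap.

Lists are stored as arrays with back pointers, and are located through a balanced search tree. Selecting an unopened entry takes one swap. Testing whether an entry is designated takes time $\Gamma$: scan the tables of the relevant level, and find the first common vector in each block.

The expected time over the alarms is thus at most

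$$\Gamma\Big(1+\#\{\text{features of }h\}+\sum_\xi\min\{1,\phi_\xi/Z\}\Big).\tag{7}$$

**Averaging over the features.** Expression (7) is defined even when the Gaussians are not good. We bound its unconditional expectation for a fixed input, fixed classes and fixed groups.

By Lemma 4, the input has $\Gamma e^{a\tau}$ features in expectation. By (3), each base list contributes at most $e$ to the sum.

Now fix a group $G_i$ and a level $s$, and let $\phi$ be the weight in (4). Write $r^+=\max\{r,0\}$. Again by (3),

$$e^{\tau h^T\mu_i}\sum_{j\in G_i}e^{\bar\tau r_j^+}\le Z+|G_i|e^{\tau h^T\mu_i}\le4Z.$$

By Lemma 4, the expected number of entries of this group and level is at most

$$\Gamma e^{a\tau}\sum_{j\in G_i}\Big(\frac1n+e^{-\bar\tau(s-r_j^+)}\Big)\le\Gamma e^{a\tau}\Big(1+4e^{\bar\tau\eta}\frac Z\phi\Big).$$

Multiplying by $\min\{1,\phi/Z\}$ gives at most $5\Gamma e^{a\tau+\bar\tau\eta}$. We have $\bar\tau\eta=O(\tau^{2/3})$, and there are $O(\tau^2\log n)$ pairs of a group and a level. So (7) has expectation $\Gamma e^{a\tau}$.

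**Updates.** Adding a class to its lists, or removing it, takes time $\Gamma$ times one plus its number of features. By Lemma 4, this is $\Gamma e^{b\tau}$ in expectation. Lemma 3 bounds the amortized number of classes that must be reinserted by $O(\tau^2\log n)$. The same feature count bounds the memory.

**Adaptivity.** By part 1, the joint law of the operations and outputs is the same for every good choice of Gaussians. Conditional on goodness, the operations are therefore independent of the Gaussians. So are the groups, which are a deterministic function of the operations.

We may hence fix the operations and apply the preceding bounds. Conditioning on goodness increases the expectation of a nonnegative quantity by a factor of at most $1/(1-\delta)\le2$. This proves parts 2 and 3. $\blacksquare$

**Lemma 3.** *One can deterministically maintain $O(\tau\log n)$ centers so that every class has a group and (3) holds. Each insertion or deletion causes $O(\tau^2\log n)$ reassignments and $\mathrm{poly}(d,\tau,\log n)$ other work, both amortized.*

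*Proof.* Let $S_i=G_i\cup G_{i+1}\cup\cdots$. To *rebuild from $i$*, discard the centers from $i$ onward. If $S_i$ is nonempty, let $\mu_i$ be the mean of its embeddings, record $n_i=|S_i|$, and set a counter $k_i=0$. Then continue at $i+1$ with the classes farther than $\varrho$ from $\mu_i$.

The mean of $\|c_j-\mu_i\|^2$ over $S_i$ is at most one. By Markov's inequality, at the time of rebuilding,

$$|G_i|\ge\frac{n_i}{\tau+1}\ge\frac{n_i}{2\tau}.$$

An insertion or deletion increments $k_i$ for every existing set $S_i$ that it changes. An inserted class that is far from all centers opens a new last group centered at itself, with $n_i=1$ and $k_i=0$. After each operation, rebuild from the least $i$ with $k_i\ge n_i/(4\tau)$, if there is one. Rebuilding from a later index changes neither $S_i$ nor $G_i$.

Between operations we have $k_i<n_i/(4\tau)$. Hence

$$|G_i|\ge\frac{n_i}{4\tau},\qquad\frac{n_i}2\le|S_i|\le\frac{5n_i}4.$$

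Each group thus contains at least a $1/(5\tau)$ fraction of $S_i$, and there are at most $1+5\tau\log n$ groups.

Each change to $S_i$ alters $\sum_{j\in S_i}(c_j-\mu_i)$ by a vector of norm at most two. The current mean of $S_i$ is therefore within $2k_i/|S_i|\le1/\tau$ of $\mu_i$. Jensen's inequality gives

$$Z\ge\sum_{j\in S_i}e^{\tau h^Tc_j}\ge|S_i|\,e^{\tau h^T\mu_i-1},$$

which implies (3).

A rebuild from $i$ handles at most $n_i+k_i\le(4\tau+1)k_i$ classes, with $O(d\tau\log n)$ work each. Charge this to the increments of $k_i$. Each operation makes $O(\tau\log n)$ increments. $\blacksquare$

**Lemma 4.** *There are at most $\Gamma$ Gaussian vectors, and they are good with probability at least $1-\delta$. For each level $s$ and fixed unit vectors $h,v$ with $h^Tv=r$:*

1. *the input $h$ has at most $\Gamma e^{a\tau}$ features in expectation;*
2. *the class vector $v$ has at most $\Gamma e^{b\tau}$ features in expectation;*
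3. *they share at most $\Gamma e^{a\tau}\big(1/n+e^{-\bar\tau(s-r^+)}\big)$ features in expectation.*

*Proof.* Write $x=x_s$ and $y=y_s$. Since $1-s^2\ge\eta$, we have $x,y=O(\tau^{1/3})$ and $I_s=O(\tau^{2/3})$. This bounds the number of Gaussian vectors. Define

$$\Lambda(r)=\frac{x^2+y^2-2rxy}{2(1-r^2)}=\frac{x^2}2+\frac{(y-rx)^2}{2(1-r^2)}=\frac{y^2}2+\frac{(x-ry)^2}{2(1-r^2)}.$$

The thresholds satisfy $y-sx=\sqrt{2\kappa a(1-s^2)}$ and $x-sy=\sqrt{2\kappa b(1-s^2)}$. Therefore

$$\Lambda(s)=I_s=\frac{x^2}2+\kappa a=\frac{y^2}2+\kappa b.\tag{8}$$

*Feature counts.* The blocks are independent, so the expected number of features of $h$ is at most

$$Q\big(M_se^{-x^2/2}\big)^R\le Q(2C\tau^3)^Re^{a\bar\tau}\le\Gamma e^{a\tau}.$$

The same calculation with $y$ proves part 2.

*Shared features.* For $\sigma\in[0,1)$, let

$$F(\sigma)=\frac{(\sqrt a+\sigma\sqrt b)^2}{1-\sigma^2}.$$

This function is nondecreasing. Admissibility thus implies $F(\sigma)\ge\min\{\sigma,(\log n)/\tau\}$, and so

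$$e^{-\bar\tau F(\sigma)}\le\frac1n+e^{-\bar\tau\sigma}.\tag{9}$$

Suppose first that $0\le r\le s$, and put $\sigma=(s-r)/(1-rs)\ge s-r$. We have

$$y-rx=\sqrt{2\kappa}\,\frac{(1-rs)(\sqrt a+\sigma\sqrt b)}{\sqrt{1-s^2}},\qquad1-\sigma^2=\frac{(1-s^2)(1-r^2)}{(1-rs)^2}.$$

These identities give

$$\Lambda(r)=\frac{x^2}2+\kappa F(\sigma).\tag{10}$$

Also $x\ge ry$ and $y\ge rx$. By Fact 2, one Gaussian passes both thresholds with probability at most $e^{-\Lambda(r)}$. By (8) and (10), the expected number of shared features is at most

$$Q\big(M_se^{-\Lambda(r)}\big)^R\le\Gamma e^{a\tau}e^{-\bar\tau F(\sigma)}.$$

Now (9) proves part 3 in this range. For $r<0$, the monotonicity in Fact 2 reduces the claim to $r=0$. For $r>s$, it follows from part 1.

*Goodness.* Consider a standard Gaussian pair with correlation $s$. Its inverse covariance has norm $1/(1-s)\le1/\eta$. On the square $(x,y)+[1/\tau,2/\tau]^2$, its density is therefore at least

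$$\frac1{2\pi}\exp\Big(-I_s-O\Big(\frac{x+y+1}{\eta\tau}\Big)\Big)=\Omega(e^{-I_s}).$$

By monotonicity, whenever $h^Tv\ge s$,

$$\Pr\big[w^Th\ge x+1/\tau,\ \ w^Tv\ge y+1/\tau\big]\ge2c_0\tau^{-2}e^{-I_s}$$

for a constant $c_0>0$. By Gaussian concentration, there is $W=\sqrt{d+1}+O(\sqrt\tau)$ with $\Pr[\|w\|>W]\le c_0\tau^{-2}e^{-I_s}$.

Say that $w$ *serves* $(h,v)$ if both displayed thresholds are met and $\|w\|\le W$. A block contains no such vector with probability at most $e^{-c_0C\tau}\le1/(2R)$. So a table has a serving vector in every block with probability at least $1/2$. All $Q$ tables fail with probability at most $2^{-Q}$.

Choose a $1/(\tau W)$-net inside the set of unit pairs with $h^Tv\ge s$. It has size $(O(\tau W))^{2d+2}$. A vector serving a net pair passes the original thresholds for every pair within that distance. A union bound over the nets and levels gives failure probability at most $\delta$, for $C$ large enough. $\blacksquare$

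## Appendix C. Proof of Corollary 1

For $a=b$, condition (2) becomes

$$a\ge\frac{\sigma(1-\sigma)}{1+\sigma}=3-(1+\sigma)-\frac2{1+\sigma}.$$

The right side increases up to $\sigma=\sqrt2-1$, where it attains its maximum $3-2\sqrt2$. Apply Theorem 2 with $a=b=3-2\sqrt2$.

Unbiasedness follows from (1) and part 1 of that theorem. Initialization makes $n$ insertions. A step makes $m$ draws and changes at most $m+1$ class embeddings, each by one deletion and one insertion. This gives the cost.

Finally, $ZT$ is a unit exponential. Hence $-o_t-\log T-\gamma_{\mathrm E}$ has mean $\mathcal L$ and variance $\pi^2/6$, where $\gamma_{\mathrm E}$ is Euler's constant. $\blacksquare$

The other rows of Table 1 also follow from (2). For $b=0$, the condition is $a\ge\sigma(1-\sigma^2)$. The right side increases up to $\sigma=1/\sqrt3$, where it equals $2/(3\sqrt3)$. For $a=1/(16b)$, the arithmetic–geometric mean inequality gives $\sqrt a+\sigma\sqrt b\ge\sqrt\sigma$. Remark 1 follows by evaluating the conditions for $a=b$ and for $b=0$ at $\sigma=1/K$.

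## Appendix D. Toolbox

**Fact 1 (hypercontractivity [20, Chapters 9–10]).** *On the uniform discrete cube, let $\mathsf T_\sigma f(c)$ be the mean of $f$ at a $\sigma$-correlated copy of $c$. If $1<p\le q$ and $\sigma^2\le(p-1)/(q-1)$, then $\|\mathsf T_\sigma f\|_q\le\|f\|_p$.*

**Fact 2.** *Let $X,Y$ be jointly Gaussian and standard, with correlation $r$. The probability $\Pr[X\ge x,\ Y\ge y]$ is nondecreasing in $r$. If $|r|<1$, $x\ge ry$ and $y\ge rx$, it is at most*

$$\exp\Big(-\frac{x^2+y^2-2rxy}{2(1-r^2)}\Big).$$

*Proof.* The first statement is Slepian's inequality. For the second, apply Markov's inequality to $e^{\lambda_1X+\lambda_2Y}$ with the nonnegative coefficients $\lambda_1=(x-ry)/(1-r^2)$ and $\lambda_2=(y-rx)/(1-r^2)$. $\blacksquare$
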